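# A Penalty Method without Infeasible Local Minima for Planar Set Exclusion Constraints: Complex Polynomial Maps under a Sharp Area Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty methods for obstacle avoidance can stop inside an obstacle. This paper shows how to rule this out in advance for bounded planar obstacles, which may overlap and have any shape. We assume that the decision variables range over a product of balls, and that the constrained positions are complex polynomials with nonvanishing derivative on this set. We define the *load* of the problem, a weighted sum of obstacle areas. When the load is below one, we construct a smooth coercive penalty function whose Hessian has a negative eigenvalue at every infeasible point. Under the same condition, a random relaxation method with a small enough step finds a feasible point, using the obstacles only through membership tests. For $n$ discs, affine maps, one ball and load at most $1-\varepsilon$, it takes $O(n\varepsilon^{-3}\log(2n/\varepsilon))$ iterations in expectation, in every dimension. The threshold is sharp: in the same class, feasibility is NP-hard to decide for loads up to $1+\varepsilon$. Under other smallness conditions we also treat polyhedral constraints and general real affine maps.

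*Key words:* Obstacle avoidance, Penalty methods, Local infeasibility, Convergence results, Logarithmic potentials, Plank theorems

## 1 Introduction

This paper concerns the search for a point that satisfies many set exclusion constraints at once. In path planning, each constraint says that the position of a vehicle at one instant lies outside an obstacle. The positions depend on shared decision variables, so repairing one collision can cause another. A local solver may therefore stop at an infeasible point even when obstacles fill a negligible part of the workspace.

Hermans, Pipeleers and Patrinos [9] encode each exclusion constraint by a product of positive parts and penalize its square. They give two convergence theorems. The first derives feasibility from a constraint qualification at the limit point, which cannot be checked before that point is known. The second assumes feasibility. Recent augmented Lagrangian methods for complementarity constraints [3,18] refine the stationarity theory, but in general their limit points are still only stationary for a measure of infeasibility.

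Other approaches give global guarantees in different settings. Harmonic potential fields [6] and navigation functions [16] remove spurious minima for a point moving in a given free space, starting from a feasible position. Moment relaxations [7] and graphs of convex sets [11] search globally, using a hierarchy of semidefinite programs or a convex decomposition of the free space.

The closest earlier work is in discrete geometry. Extending Ball's complex plank theorem [1] and its proof by Ortega-Moreno [15], Glazyrin, Karasev and Polyanskii [8, Corollary 1.6] showed that complex cylinders with planar bases cannot cover a ball of radius $R$ unless the bases have total area at least $\pi R^2$. In our terms, they prove that a feasible point exists for one ball, affine maps and load below one. They also treat neighbourhoods of polynomial zero sets. Their point is a global maximizer of a nonconcave function, which can have infeasible local maximizers (Remark 8).

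We take from [8] the use of subharmonicity on complex lines, both for the obstacles and for the ball. Spreading a charge over a region to exclude minimizers from it is an idea from the theory of Coulomb systems [10]. Repairing one violated constraint at a time at random is the pattern of the Moser–Tardos algorithm [13], although our analysis uses no dependency graph.

### 1.1 Contributions

The main contribution is a checkable condition under which local search cannot remain infeasible. It applies to planar obstacles, complex polynomial position maps and a product of balls (Assumption 1), and it requires the load $\theta$ of Definition 2 to be below one.

- There is a smooth coercive penalty function all of whose second-order stationary points are strictly feasible (Theorem 7). The obstacles need not be convex or disjoint, and no independence of their boundary gradients is required. In contrast, the penalty of [9] has infeasible local minimizers at arbitrarily small load (Lemma 4).
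- A random relaxation method with a small enough step reaches a feasible point, with an explicit bound on its expected number of iterations (Theorem 9).
- The value one is the exact worst-case threshold for existence, and deciding feasibility is NP-hard immediately above it (Theorem 11).

Each ball is charged only for the constraints that depend on it, so the condition can be independent of the planning horizon. The new penalty serves to reach feasibility, and its minimizers need not be optimal. Used as a first phase, it makes every limit point of a safeguarded quadratic penalty method feasible (Corollary 12).

Two further results relax the structure at a price. For complex affine maps and a bounded polytope, a weighted area condition suffices with logarithmic losses (Theorem 13). For surjective real affine maps and obstacles of any dimension, a sum of radii replaces the sum of areas (Theorem 15).

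Section 2 presents the problem and the methods. Section 3 proves the results, Section 4 applies them to two planning problems, and Section 5 concludes.

### 1.2 Notation

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle x,y\rangle=\sum_l x_l\bar y_l$. The closed unit disc and ball are $\mathbb D$ and $\mathbb B$. A set $O$ has closure $\bar O$ and Lebesgue measure $|O|$. The symbol $\omega$ denotes a uniform random point of the unit circle, drawn afresh at each update.

Hessians of real functions are taken in real coordinates. For $f:\mathbb C^N\to\mathbb R$, let
$$\Delta_vf(x)=\nabla^2f(x)[v,v]+\nabla^2f(x)[iv,iv].$$
This is the Laplacian of $\lambda\mapsto f(x+\lambda v)$ at $\lambda=0$. If it is negative, then $\nabla^2f(x)$ has a negative eigenvalue. A *second-order stationary point* has zero gradient and positive semidefinite Hessian.

## 2 Methodology

This section defines the problem class and its load, explains why the usual penalties fail, and constructs the new penalty and the relaxation method. It ends with two lemmas used in the convergence proofs.

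### 2.1 Optimization problem

We study
$$\underset{x\in X}{\text{minimize}}\ \ \ell(x)\qquad\text{subject to}\quad \xi_j(x)\notin O_j,\quad j=1,\dots,n. \tag{1}$$
The cost $\ell$ is continuous, and each $O_j$ is nonempty, bounded and open. A point is *strictly feasible* if it is interior to $X$ and $\xi_j(x)\notin\bar O_j$ for all $j$.

**Assumption 1** *The variable $x\in\mathbb C^N$ is split into blocks $x_1,\dots,x_p$, and*
$$X=\{x:\|x_k\|\le R_k,\ k=1,\dots,p\},\qquad R_k>0 .$$
*The obstacles lie in $\mathbb C$. Each $\xi_j:\mathbb C^N\to\mathbb C$ is a polynomial in $x$, with no dependence on $\bar x$, and satisfies $\|\xi_j'(x)\|\ge\sigma_j>0$ on $X$.*

**Definition 2** *Let $d_{jk}$ be the degree of $\xi_j$ in the block $x_k$. The load of problem (1) is*
$$\theta=\max_{k}\ \frac1{\pi R_k^2}\sum_{j=1}^n d_{jk}\frac{|\bar O_j|}{\sigma_j^2}. \tag{2}$$

**Remark 3** For one ball and affine maps, take $\sigma_j=\|\xi_j'\|$. The reachable set $\xi_j(X)$ is then a disc of area $\pi\sigma_j^2R_1^2$. Parts of $O_j$ outside any given neighbourhood of this disc can be discarded. The condition $\theta<1$ thus says that the blocked fractions of the reachable sets add up to less than one.

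Dividing $\xi_j$ and $O_j$ by $\sigma_j$ changes neither the problem nor its load. In the constructions under Assumption 1 we therefore take $\sigma_j=1$.

### 2.2 Penalty method

Suppose that $O_j=\{z:h_{jl}(z)>0,\ l=1,\dots,m_j\}$ with $C^1$ functions $h_{jl}$. The method of [9] minimizes
$$\mathcal L_\mu(x)=\ell(x)+\frac\mu2\sum_j\psi_j(x)^2,\qquad \psi_j(x)=\prod_l\max\{h_{jl}(\xi_j(x)),0\}, \tag{3}$$
over $X$ for increasing $\mu$. The next lemma shows that a small load does not protect this method.

**Lemma 4** *Let $\phi:\mathbb C\to\mathbb R$ be a rotation-invariant penalty for the open unit disc. Suppose that $\phi$ is $C^2$ near $0$ and near some $a\neq0$ with $\Delta\phi(a)>0$. Then there are unit discs with centres $z_0,\dots,z_m$ such that the origin is infeasible and is a strict local minimizer of $|x|^2+\mu\sum_l\phi(x-z_l)$ for every $\mu\ge0$.*

**PROOF.** Take $z_0=0$ and $z_l=ae^{2\pi il/m}$ for $l=1,\dots,m$, with $m\ge3$. The sum is invariant under rotation by $2\pi/m$. At the origin its gradient therefore vanishes, and its Hessian is $\frac12(\Delta\phi(0)+m\Delta\phi(a))I$. This is positive definite for large $m$. $\square$

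With $X=R\mathbb D$, the load of this example is $(m+1)/R^2$, which is arbitrarily small. The lemma covers (3) with $h(z)=1-|z|^2$, because $\Delta(h^2)=16|z|^2-8$. It also covers every nonconstant rotation-invariant $C^2$ penalty that is bounded below, since a superharmonic function on the plane that is bounded below is constant.

We therefore use logarithmic potentials. For a bounded measurable density $\rho\ge0$ with compact support, put
$$U(z)=\frac1\pi\int\rho(w)\log|z-w|\,dw,\qquad Q=\frac1\pi\int\rho(w)\,dw, \tag{4}$$
where $dw$ is area measure. We call $Q$ the *charge*. The following facts are standard [17]. The function $U$ is continuous and subharmonic, with $\Delta U=2\rho$ in the sense of distributions. It is smooth if $\rho$ is smooth, and
$$U(z)\le Q\log(1+|z|)+\text{const}. \tag{5}$$
Composition with a holomorphic function preserves subharmonicity.

Suppose that $\theta<1$. Since each $\bar O_j$ is compact, we can choose smooth compactly supported densities $\rho_j\ge0$, with potentials $U_j$ and charges $Q_j$, such that
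$$\rho_j>1\ \text{ on }\bar O_j,\qquad C_k:=\sum_jd_{jk}Q_j<R_k^2\quad\text{for all }k. \tag{6}$$
Choose $c_k\in(C_k,R_k^2)$ and $b_k>0$ with $c_k/R_k^2+b_k/R_k^4<1$. Let $g_k$ be a smooth function on $[0,\infty)$ with
$$0<g_k'\le1,\qquad g_k''\le0,\qquad g_k'(s)=\frac{c_k}s+\frac{b_k}{s^2}\ \text{ for }s\ge R_k^2. \tag{7}$$
To obtain one, pick $s_0\in(0,R_k^2)$ with $c_k/s_0+b_k/s_0^2<1$. Take a smooth nondecreasing function $\chi\ge s_0$ with $\chi(s)=s$ for $s\ge R_k^2$, and set $g_k'=c_k/\chi+b_k/\chi^2$.

The penalty function is
$$P(x)=\frac12\sum_{k=1}^pg_k(\|x_k\|^2)-\sum_{j=1}^nU_j(\xi_j(x)). \tag{8}$$
It is minimized over all of $\mathbb C^N$. Its first term grows only logarithmically outside $X$, because a steep wall could hold a minimizer inside an obstacle.

### 2.3 Relaxation method

Evaluating (8) requires the potentials of the obstacles. Algorithm 1 avoids this. It only tests whether $\xi_j(x)\in O_j$, and the potentials appear in its analysis alone.

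---

**Algorithm 1** Random relaxation for problem (1)

**Input:** step length $\eta>0$

1. Set $x\leftarrow0$.
2. If $\xi_j(x)\notin O_j$ for all $j$, return $x$. Otherwise select any $j$ with $\xi_j(x)\in O_j$.
3. Let $v$ be the unit vector with $\xi_j'(x)v=\|\xi_j'(x)\|$, and set $x\leftarrow x+\eta\omega v$.
4. For each $k$ with $t:=\|x_k\|/R_k>1$, draw $\omega$ and set $x_k\leftarrow\dfrac{t\omega+1}{t+\omega}\cdot\dfrac{x_k}{t}$.
5. Go to line 2.

---

Line 4 projects a block onto its ball and rotates it by a random angle. Thus $x\in X$ whenever line 2 is reached. The selection in line 2 may depend on the whole past.

### 2.4 Mean value inequalities

The first lemma controls line 3, and the second controls line 4.

**Lemma 5** *Let $O\subset\mathbb C$ be nonempty, bounded and open, and let $G=O+r\mathbb D$ with $r>0$. Let $U$ and $Q$ be given by (4) with $\rho=\kappa\mathbf 1_G$, $\kappa>0$.*

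*(a) If $f$ is holomorphic near $\eta\mathbb D$, with $f(\eta\mathbb D)\subset G$ and $|f'|\ge s>0$ on $\eta\mathbb D$, then*
$$\mathbb E\,U(f(\eta\omega))\ge U(f(0))+\tfrac12\kappa s^2\eta^2.$$

*(b) For all $z,z'\in\mathbb C$, we have $U(z)-U(z')\le Q\log(1+2|z-z'|/r)$.*

**PROOF.** On the open set $G$, the function $U-\kappa|z|^2/2$ is harmonic. Hence $\Delta(U\circ f)=2\kappa|f'|^2\ge2\kappa s^2$ on $\eta\mathbb D$. Part (a) is the submean inequality for $U(f(\lambda))-\kappa s^2|\lambda|^2/2$.

For (b), the triangle inequality and Jensen's inequality give
$$U(z)-U(z')\le\frac Q{|G|}\int_G\log\Big(1+\frac{|z-z'|}{|z'-w|}\Big)dw\le Q\log\Big(1+\frac{|z-z'|}{|G|}\int_G\frac{dw}{|z'-w|}\Big).$$
The mean of $1/|z'-w|$ over $G$ is at most its mean over the disc of equal area centred at $z'$. That disc has radius at least $r$, so the mean is at most $2/r$. $\square$

**Lemma 6** *Let $g$ be continuous and subharmonic on $\mathbb C$, with $g(\lambda)\le C\log|\lambda|+O(1)$ as $|\lambda|\to\infty$. For $t>1$, let $\zeta=(t\omega+1)/(t+\omega)$. Then $|\zeta|=1$ and*
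$$\mathbb E\,g(\zeta)\ge g(t)-C\log t.$$

**PROOF.** The map $T(\lambda)=(t\lambda+1)/(t+\lambda)$ is an automorphism of the unit disc, with $T(0)=1/t$ and $T(\omega)=\zeta$. The function $h(\lambda)=g(1/\lambda)+C\log|\lambda|$ is subharmonic on $\mathbb C\setminus\{0\}$ and bounded above near $0$. It therefore extends subharmonically across $0$. The submean inequality for $h\circ T$ gives
$$g(t)-C\log t=h(1/t)\le\mathbb E\,h(\zeta)=\mathbb E\,g(\bar\zeta).$$
Finally, $\bar\zeta=T(\bar\omega)$ has the same law as $\zeta$. $\square$

## 3 Convergence results

We first prove that the penalty (8) has no infeasible local minimizers and that Algorithm 1 terminates. We then show that the threshold is sharp and draw the consequence for the quadratic penalty method. The last two theorems go beyond Assumption 1.

**Theorem 7** *Let Assumption 1 hold with $\theta<1$. Then the function $P$ in (8) is smooth and has compact sublevel sets. Its Hessian has a negative eigenvalue at every point of $\mathbb C^N$ that is not strictly feasible for (1). In particular, $P$ has a minimizer, and all its local minimizers and second-order stationary points are strictly feasible.*

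**PROOF.** Smoothness is clear. By the definition of $d_{jk}$,
$$1+|\xi_j(x)|\le\text{const}\cdot\prod_k(1+\|x_k\|)^{d_{jk}}.$$
Together with (5) and (7), this gives
$$P(x)\ge\sum_k(c_k-C_k)\log(1+\|x_k\|)-\text{const}.$$
Since $c_k>C_k$, the sublevel sets are compact.

Because $\xi_j$ is holomorphic, we have for every $v=(v_1,\dots,v_p)$
$$\tfrac12\Delta_vP(x)=\sum_k\Big(g_k'\|v_k\|^2+g_k''|\langle v_k,x_k\rangle|^2\Big)-\sum_j\rho_j(\xi_j(x))\,|\xi_j'(x)v|^2, \tag{9}$$
where $g_k'$ and $g_k''$ are evaluated at $\|x_k\|^2$. Every obstacle contributes a nonpositive term, whatever the direction.

Suppose first that $s=\|x_k\|^2\ge R_k^2$ for some $k$. Take $v_k=x_k$ and set the other blocks of $v$ to zero. By (7) and (9),
$$\tfrac12\Delta_vP(x)\le sg_k'(s)+s^2g_k''(s)=-b_k/s<0.$$

Suppose next that $x\in X$ and $\xi_j(x)\in\bar O_j$ for some $j$. Take a unit vector $v$ with $|\xi_j'(x)v|\ge1$. By (6), (7) and (9),
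$$\tfrac12\Delta_vP(x)\le1-\rho_j(\xi_j(x))<0.$$
Every point that is not strictly feasible falls under one of these cases. $\square$

**Remark 8** The strictly feasible set is open. Hence any descent method for $P$ whose limit points are second-order stationary, such as cubic regularization [14], produces a feasible iterate after finitely many steps from every starting point. The function maximized in [8] does not have this property. For three discs of radius $\delta$ centred at the cube roots of $a^3$, it is $e^{-|z|^2/2}|z^3-a^3|^{\delta^2}$. The origin is a strict local maximizer for every $a\ne0$, and it is infeasible when $|a|<\delta$.

To analyse Algorithm 1 we must account for the step length. Let $L$ and $M$ be the maxima of $\|\xi_j'\|$ and $\|\xi_j''\|$ over all $j$ and over $X+\eta\mathbb B$. For $M\eta<1$, define
$$\theta_\eta=\max_k\ \frac{1}{\pi R_k^2(1-M\eta)^2}\sum_jd_{jk}\,|O_j+L\eta\mathbb D|. \tag{10}$$
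As $\eta\to0$, we have $|O_j+L\eta\mathbb D|\to|\bar O_j|$ and so $\theta_\eta\to\theta$. If $\theta<1$, the next theorem thus applies to every small enough $\eta$.

**Theorem 9** *Let Assumption 1 hold, and suppose that $M\eta<1$ and $\theta_\eta<1$. Put $R^2=\sum_kR_k^2$. Then Algorithm 1 returns a feasible point almost surely, and its number of iterations $\tau$ satisfies*
$$\mathbb E\,\tau\le\frac{2\theta_\eta}{1-\theta_\eta}\cdot\frac{R^2}{\eta^2}\,\log\Big(1+\frac{2R}\eta\Big). \tag{11}$$

**PROOF.** In this proof, let $U_j$ and $Q_j$ be the potential and charge of Lemma 5 for
$$O=O_j,\qquad r=L\eta,\qquad \kappa=\frac1{\theta_\eta(1-M\eta)^2}.$$
By (10), $C_k:=\sum_jd_{jk}Q_j\le R_k^2$. No $\xi_j$ is constant, so $\sum_jQ_j\le\sum_kC_k\le R^2$. Define
$$W(x)=\sum_jU_j(\xi_j(x)),\qquad F(x)=\tfrac12\|x\|^2-W(x).$$
We estimate the expected change of $F$ at each update, conditional on the past.

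Consider line 3 with selected index $j$. The term $\frac12\|x\|^2$ increases by $\eta^2/2$ in expectation. The function $f(\lambda)=\xi_j(x+\lambda v)$ maps $\eta\mathbb D$ into $O_j+L\eta\mathbb D$ and satisfies $|f'|\ge1-M\eta$ there. By Lemma 5(a), the $j$-th term of $W$ increases by at least $\eta^2/(2\theta_\eta)$ in expectation. The other terms of $W$ are subharmonic in $\lambda$, so their expectations do not decrease. Thus $F$ decreases in expectation by at least
$$\delta=\frac{\eta^2}{2}\cdot\frac{1-\theta_\eta}{\theta_\eta}.$$

Now consider the update of block $k$ in line 4, and put
$$g(\lambda)=W(x_1,\dots,\lambda x_k/t,\dots,x_p).$$
This function is subharmonic, and $g(\lambda)\le C_k\log|\lambda|+O(1)$ at infinity by (5). The update moves $\lambda$ from $t$ to $\zeta$. By Lemma 6, the expected change of $F$ is at most
$$-\tfrac12R_k^2(t^2-1)+C_k\log t\le0.$$

Let $x^\nu\in X$ be the point after $\nu$ iterations. Summing the estimates gives
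$$\delta\,\mathbb E\min\{\nu,\tau\}\le F(0)-\mathbb E\,F(x^{\min\{\nu,\tau\}}).$$
For $x\in X$ we have $|\xi_j(x)-\xi_j(0)|\le LR$. Lemma 5(b) therefore yields
$$F(0)-F(x)\le W(x)-W(0)\le R^2\log(1+2R/\eta).$$
Letting $\nu\to\infty$ proves (11). In particular, $\tau$ is finite almost surely. $\square$

**Corollary 10** *In Assumption 1, suppose that $p=1$, the maps are affine and the obstacles are discs. If $\theta\le1-\varepsilon$ with $0<\varepsilon<1$, then Algorithm 1 with $\eta=\varepsilon R/(4\sqrt n)$ satisfies*
$$\mathbb E\,\tau\le128\,n\,\varepsilon^{-3}\log(1+8\sqrt n/\varepsilon).$$

**PROOF.** Normalize with $\sigma_j=\|\xi_j'\|$, which does not increase the load. Then $L=1$ and $M=0$. The triangle inequality for the vector of radii gives $\sqrt{\theta_\eta}\le\sqrt\theta+\eta\sqrt n/R\le1-\varepsilon/4$. Hence $1-\theta_\eta\ge\varepsilon/4$, and (11) applies. $\square$

In this case an iteration takes $O(nN)$ real arithmetic operations and square roots, and at most two random angles. The same class of problems is hard just above the threshold.

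**Theorem 11** *Under Assumption 1, problem (1) is feasible whenever $\theta\le1$. For every $\varepsilon>0$, there are infeasible instances with $\theta\le1+\varepsilon$, and it is NP-hard to decide feasibility of instances with $\theta\le1+\varepsilon$. Both negative statements hold for one ball, linear maps with coefficients in $\{0,\pm1\}$, and discs centred at the origin with integer squared radii.*

**PROOF.** Suppose that $\theta\le1$. Replace $O_j$ by $\{z:\operatorname{dist}(z,\mathbb C\setminus O_j)>1/\nu\}$ for large $\nu$. The closure of this set is a compact subset of $O_j$ and has strictly smaller area. The new load is below one, so Theorem 7 gives a feasible point $x^\nu\in X$ of the new problem. Every limit point of $\{x^\nu\}$ is feasible for (1).

For the negative statements, take a graph with vertices $1,\dots,m$ and $e\ge1$ edges, and let $K=\lceil3e/(2\varepsilon)\rceil$. In the variables $z=(z_0,\dots,z_m)\in\mathbb C^{m+1}$, impose
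$$\|z\|^2\le K+m,\qquad|z_0|^2\ge K,\qquad|z_a|^2\ge1\ \ (a=1,\dots,m),$$
and $|z_a-z_b|^2\ge3$ for every edge $ab$. An edge constraint has $\sigma^2=2$, so
$$\theta=\frac{K+m+3e/2}{K+m}\le1+\varepsilon.$$
Feasibility forces $|z_a|=1$ for every vertex. The edge constraints then say that adjacent vertices are at an angle of at least $2\pi/3$. Cutting the circle into three equal half-open arcs gives a proper 3-colouring. Conversely, a 3-colouring gives a feasible point made of $z_0=\sqrt K$ and cube roots of unity. The instance is thus feasible exactly when the graph is 3-colourable, which is NP-hard to decide. The complete graph on four vertices gives an infeasible instance. $\square$

We now return to the cost $\ell$. Restarting from a known feasible point is a standard safeguard for penalty methods, see [5]. The results above supply that point.

**Corollary 12** *Let Assumption 1 hold with $\theta<1$, and let the obstacles be described as in (3). Let $\hat x$ be a feasible point obtained from Theorem 7 or 9. For $\mu^\nu\to\infty$, compute $x^\nu\in X$ by a descent method for $\mathcal L_{\mu^\nu}$, started at whichever of $x^{\nu-1}$ and $\hat x$ has the smaller value, with $x^0=\hat x$. Then $\{x^\nu\}$ has limit points, and each is feasible with cost at most $\ell(\hat x)$.*

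**PROOF.** We have $\mathcal L_{\mu^\nu}(x^\nu)\le\mathcal L_{\mu^\nu}(\hat x)=\ell(\hat x)$. Hence $\ell(x^\nu)\le\ell(\hat x)$ and
$$\sum_j\psi_j(x^\nu)^2\le\frac{2}{\mu^\nu}\Big(\ell(\hat x)-\min_X\ell\Big)\to0.$$
The claim follows from compactness of $X$ and continuity. $\square$

This establishes the feasibility that is assumed in the stationarity result [9, Theorem 14].

The load counts a constraint fully in each block on which it depends, however weakly. For affine maps, the next theorem uses the size of the coupling instead. It also allows any bounded polytope with the origin in its interior, such as one defined by box constraints on inputs and states.

**Theorem 13** *Let $O_j\subset\mathbb C$, let the maps $\xi_j$ be complex affine, and let*
$$X=\{x\in\mathbb C^N:\operatorname{Re}\langle x,a_k\rangle\le1,\ k=1,\dots,p\}$$
*be bounded. Choose $\eta>0$, vectors $v_j$ with $\xi_j'v_j=1$, and a number $\Lambda\ge\eta$ that bounds the diameters of the sets $\xi_j(2X)$. Put*
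$$Q_j=\frac{|O_j+\eta\mathbb D|}{\pi},\qquad\gamma=\log\Big(1+\frac{2\Lambda}\eta\Big),\qquad m=\lceil\log_4(2p)\rceil,$$
*and suppose that*
$$\sum_jQ_j\,|\langle v_j,a_k\rangle|^2\le\frac1{9m^2\gamma},\qquad k=1,\dots,p. \tag{12}$$
*Starting from $0$, repeatedly select a violated exclusion constraint $j$ and set $x\leftarrow x+\eta\omega v_j$. Restart from $0$ whenever $x$ leaves $X$. Then a feasible point is reached after at most $4\gamma\eta^{-2}\sum_jQ_j$ steps in expectation.*

**PROOF.** Consider one run, from $0$ until $x$ is feasible or leaves $X$. Let $\tau$ be its length and $j(\nu)$ the index selected at $x^\nu$. Since $Q_j\ge\eta^2$ and $\gamma>1$, condition (12) gives
$$\eta|\langle v_j,a_k\rangle|\le\frac1{3m}. \tag{13}$$
All points of the run, including the last, therefore lie in $2X$.

Let $U_j$ be the potential of Lemma 5 with $O=O_j$, $r=\eta$ and $\kappa=1$. For weights $w_j\ge0$, put $W=\sum_jw_j\,U_j\circ\xi_j$. By Lemma 5(a) and subharmonicity, a step with index $j$ increases $W$ by at least $w_j\eta^2/2$ in conditional expectation. By Lemma 5(b), the oscillation of $W$ on $2X$ is at most $\gamma\sum_jw_jQ_j$. Thus, for every finite stopping time $S\le\tau$ with past $\mathcal F_S$,
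$$\mathbb E\Big[\frac{\eta^2}2\sum_{S\le\nu<\tau}w_{j(\nu)}\ \Big|\ \mathcal F_S\Big]\le\gamma\sum_jw_jQ_j. \tag{14}$$
Taking $w_j=1$ and $S=0$ gives $\mathbb E\tau\le2\gamma\eta^{-2}\sum_jQ_j$.

Fix $k$ and consider the martingale $Y^\nu=\operatorname{Re}\langle x^{\min\{\nu,\tau\}},a_k\rangle$. For $w_j=|\langle v_j,a_k\rangle|^2$, the left side of (14) is its expected quadratic variation after time $S$. By (12), this is at most $1/(9m^2)$. Kolmogorov's maximal inequality shows that $Y$ subsequently moves a distance $2/(3m)$ from $Y^S$ with conditional probability at most $1/4$.

We iterate this bound, as in the proof of the John–Nirenberg inequality. Divide the run into stages, each ending when $Y$ first differs by at least $2/(3m)$ from its value at the start of that stage. By (13), a completed stage changes $Y$ by less than $1/m$. Reaching $Y>1$ thus takes at least $m$ completed stages, which has probability at most $4^{-m}\le1/(2p)$.

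Summing over $k$, a run leaves $X$ with probability at most $1/2$. These bounds hold conditionally on all earlier runs. The expected total number of steps is therefore at most twice the bound for one run. $\square$

**Remark 14** The right side of (12) cannot be replaced by a constant. Let $a_k$ range over the $4^n$ vectors with entries $\pm1\pm i$. Let $\xi_j$ be the $j$-th coordinate, $v_j$ the $j$-th basis vector, and $O_j$ the centred open disc of radius $\eta=2/n$. The problem is infeasible, while the left side of (12) equals $32/n$.

Finally, we drop the complex structure. Subharmonicity is then no longer preserved by the maps, so we use convex potentials instead. The proof combines the quadratic maximization in Bang's plank theorem [2] with the determinant–trace inequality from the transport proof of the isoperimetric inequality.

**Theorem 15** *Let $X=\{x\in\mathbb R^N:\|x_k\|\le R_k,\ k=1,\dots,p\}$ be a product of balls. Let $\xi_j(x)=A_jx+\xi_j(0)\in\mathbb R^{D_j}$, where $A_j$ has orthonormal rows, and let $A_{jk}$ consist of the columns of $A_j$ for block $k$. Let $r_j$ be the radius of a ball with the volume of $\bar O_j\subset\mathbb R^{D_j}$. If*
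$$\sum_jr_j\|A_{jk}\|<R_k,\qquad k=1,\dots,p, \tag{15}$$
*then there are smooth convex functions $\phi_j$ such that*
$$P(x)=\tfrac12\|x\|^2-\sum_j\phi_j(\xi_j(x))$$
*has compact sublevel sets and all its second-order stationary points are strictly feasible.*

Every surjective affine map has orthonormal rows after a linear change of coordinates in its target.

**PROOF.** Choose $r_j'>r_j$ that still satisfy (15). Choose bounded open sets $G_j\supset\bar O_j$ with $|r_j'\mathbb B|/|G_j|=\kappa_j^{D_j}$, where $\kappa_j>1$.

By Brenier's theorem [4], there is a convex function $\phi_j$ whose gradient carries the uniform probability measure on $G_j$ to that on $r_j'\mathbb B$. It can be taken to be a supremum of affine functions with slopes in $r_j'\mathbb B$, and is then $r_j'$-Lipschitz on $\mathbb R^{D_j}$. By the change of variables theorem [12, Theorem 4.4], its pointwise Hessian has determinant $\kappa_j^{D_j}$ almost everywhere in $G_j$.

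The distributional Hessian of a convex function dominates its pointwise Hessian. The arithmetic–geometric mean inequality therefore gives $\Delta\phi_j\ge\kappa_jD_j$ on $G_j$ as distributions. After mollification with a small radius, $\phi_j$ is smooth, convex and $r_j'$-Lipschitz, and $\Delta\phi_j>D_j$ on $\bar O_j$.

The Lipschitz bounds show that $P$ has compact sublevel sets. At a stationary point, $x_k=\sum_jA_{jk}^\top\nabla\phi_j(\xi_j(x))$, so $\|x_k\|<R_k$. If $\xi_j(x)\in\bar O_j$, then convexity of the other potentials gives
$$\operatorname{tr}\big(A_j\nabla^2P(x)A_j^\top\big)\le D_j-\Delta\phi_j(\xi_j(x))<0.$$
Such a point is not second-order stationary. $\square$

## 4 Application: Model Predictive Control

This section verifies Assumption 1 for two problems of the kind solved at each sampling instant of a predictive controller. As in [9], collisions are excluded at finitely many instants. Safety between these instants requires enlarged obstacles.

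### 4.1 Optimal control problem

Let $y\in\mathbb C$ be the position of a vehicle and $w\ne0$ its velocity. Write the unicycle kinematics as $\dot y=w$, $\dot w=uw$. The real part of the input $u$ is the relative rate of change of speed, and its imaginary part is the turn rate. Explicit Euler discretization with sampling time $t_s$ gives
$$y_{k+1}=y_k+t_sw_k,\qquad w_{k+1}=(1+t_su_k)w_k.$$
Impose $|u_k|\le\bar u<1/t_s$, and $y_k\notin O_k$ for $k=2,\dots,H$. The input set is here a disc, and differs from the box on acceleration and steering angle used in [9].

In the single-shooting formulation, $y_k$ is a complex polynomial of degree one in each of $u_0,\dots,u_{k-2}$. Moreover, $\partial y_k/\partial u_{k-2}=t_s^2w_{k-2}$. The minimum $\sigma_k$ of $\|y_k'\|$ over the admissible inputs therefore satisfies
$$\sigma_k\ge t_s^2|w_0|(1-t_s\bar u)^{k-2}>0.$$
Assumption 1 holds with one block for each input, and the load is below one if
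$$\sum_{k=2}^H\frac{|\bar O_k|}{\sigma_k^2}<\pi\bar u^2.$$
Under this condition, Theorems 7 and 9 apply to the nonlinear dynamics without linearization.

### 4.2 Long horizons

The preceding condition becomes stricter as $H$ grows, because the first input affects every position. A local parametrization avoids this. Given a reference path $y_{\rm ref}$, let
$$y(t)=y_{\rm ref}(t)+\sum_{k=1}^px_kB_k(t),\qquad x_k\in\mathbb C,\quad|x_k|\le\varrho,$$
where the $B_k$ are uniform cubic B-splines with knot spacing $T$. The corrections to position, velocity and acceleration are at most $\varrho$, $2\varrho/T$ and $4\varrho/T^2$.

Impose the exclusion constraints at $s$ equally spaced instants per knot interval. Suppose that at each instant the closed obstacles cover at most a fraction $\beta$ of the disc of radius $\varrho$ about $y_{\rm ref}(t)$. They may move, overlap and have any shape.

At each instant at most four B-splines are nonzero, and they sum to one, so $\sigma_j^2\ge1/4$. Each coefficient affects at most $4s$ instants. After trimming the obstacles as in Remark 3, the load is below one whenever
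$$\beta<\frac1{16s}.$$
This condition does not involve the horizon. For fixed $\varrho$, and with $\eta$ and $1-\theta_\eta$ bounded away from zero, (11) gives $O(p\log p)$ expected iterations.

Collisions between translating vehicles fit the same model, since the difference of two positions is again a complex affine function of the coefficients.

## 5 Conclusion

For planar obstacles, complex polynomial position maps with nonvanishing derivative and a product of balls, local infeasibility can be excluded by a condition on areas. When the load is below one, a smooth penalty has only feasible local minimizers, and random relaxation finds a feasible point using membership tests. Immediately above one, feasibility can fail and is NP-hard to decide.

We have not proved the area condition for general real linear maps. For those, Theorem 15 requires a sum of radii, and we do not know whether a sum of areas suffices for planar obstacles with a constant independent of the dimension. The results also concern a single planning problem. Recursive feasibility in closed loop and numerical performance remain to be studied.
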